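# The Optimal Sample Cost of Converting Zero-Concentrated to Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pandey and Awan showed that $\rho$-zero-concentrated differential privacy (zCDP) implies Gaussian differential privacy (GDP) with a sharp parameter $\mu_{\mathrm{zCDP}}(\rho)\in[\sqrt{\pi\rho},\sqrt{8\rho}]$. They deduced that minimax risks in the two frameworks agree after rescaling the privacy budget. We determine how far this comparison improves when the sample size is rescaled instead. Consider i.i.d. data, replace-one neighbors and $0<\mu\le\mu_{\mathrm{zCDP}}(\rho)$. We prove that $N$ records under $\mu$-GDP do as well as $n$ records under $\rho$-zCDP in every estimation problem if and only if $N\ge\kappa(\rho,\mu)n$, where $\kappa$ is a supremum over Bernoulli pairs. Subsampling attains this bound. The factor is finite exactly when $\mu\ge\sqrt{2\rho}$. At $\mu=\sqrt{2\rho}$, it tends to $\sqrt{\pi/2}$ as $\rho\downarrow0$ and is asymptotic to $(4\sqrt\pi/e)\sqrt\rho/\log\rho$ as $\rho\to\infty$. For each fixed $\rho$, we also construct problems whose $\rho$-zCDP minimax error probability tends to zero with $n$ records. For every fixed $\mu<\sqrt{2\rho}$, their $\mu$-GDP minimax error probability tends to one even with $n\,e^{2\sqrt{\rho\log n}}/(\log n)^{19}$ records.

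**Keywords:** minimax risk, sample complexity, subsampling, Rényi divergence, bounded-range mechanism.

## 1 Introduction

A privacy guarantee restricts the estimators that a statistician may use, and its cost can be measured by the number of records needed to reach a given accuracy. Zero-concentrated differential privacy (zCDP) [5] expresses the restriction through Rényi divergences, and Gaussian differential privacy (GDP) [9] expresses it through testing errors. The Gaussian mechanism matches their parameters at $\mu=\sqrt{2\rho}$. At this calibration GDP is strictly the stronger requirement [9].

Chen, Pandey and Awan [7] found the smallest GDP parameter $\mu_{\mathrm{zCDP}}(\rho)$ implied by $\rho$-zCDP. For minimax risks with $n$ records, they obtained

$$R_n^{\mathrm{GDP}}(\mu_{\mathrm{zCDP}}(\rho))\le R_n^{\mathrm{zCDP}}(\rho)\le R_n^{\mathrm{GDP}}(\sqrt{2\rho}).\tag{1}$$

The two GDP budgets differ by a factor between $\sqrt{\pi/2}$ and $2$.

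Sharpness for mechanisms does not settle whether (1) is sharp for risks, because a statistician can switch to a different estimator. Nor does (1) show that the frameworks need comparable sample sizes. For pure DP, subsampling absorbs a constant factor in the budget [11], but subsampling does not in general lower a zCDP budget [3].

### 1.1 Our results

We find the exact number of records needed to replace zCDP by GDP. Throughout, data are i.i.d. and neighboring datasets differ by replacing one record.

**Optimal sample cost.** For $0<\mu\le\mu_{\mathrm{zCDP}}(\rho)$, the inequality $R_N^{\mathrm{GDP}}(\mu)\le R_n^{\mathrm{zCDP}}(\rho)$ holds for all problems if and only if $N\ge\kappa(\rho,\mu)n$, with $\kappa$ defined in (4). This holds for every $n$, and the lower bound applies to all GDP estimators.

**Equivalence with no loss in the budget.** The factor $\kappa(\rho):=\kappa(\rho,\sqrt{2\rho})$ is finite, so

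$$R_{\lceil\kappa(\rho)n\rceil}^{\mathrm{GDP}}(\sqrt{2\rho})\le R_n^{\mathrm{zCDP}}(\rho)\le R_n^{\mathrm{GDP}}(\sqrt{2\rho}).\tag{2}$$

We find the asymptotics of $\kappa(\rho)$ at zero and infinity. For small budgets, about 25% more data removes the conversion loss entirely.

**Large gaps in risk.** For $\rho\le3$ and any $\mu<\mu_{\mathrm{zCDP}}(\rho)$, the $\rho$-zCDP risk can vanish while the $\mu$-GDP risk at the same sample size stays bounded away from zero. For any fixed $\rho$ and $\mu<\sqrt{2\rho}$, the risks can tend to zero and one, respectively, even if GDP receives $e^{(2-o(1))\sqrt{\rho\log n}}$ times as much data. The exponent does not shrink as $\mu$ approaches $\sqrt{2\rho}$.

**Bounded-range and logistic mechanisms.** We also find the exact sample cost of improving the bounded-range conversion of [7]. That cost is finite for every $\mu>0$.

### 1.2 Related work

The closest result is (1), from [7, Appendix E]. Riess et al. [12] characterize the optimal trade-off curve implied by Rényi bounds using Bernoulli pairs. Both works keep the mechanism fixed. Bun et al. [4] allow the mechanism to change, and relate approximate DP to other stability notions with polynomial sample overhead.

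The effect of subsampling on privacy is known sharply [1, 9], and the sufficiency part of Theorem 3 is the argument of Balle, Barthe and Gaboardi [1, Theorem 9]. Our two-point example uses a constant dataset and its neighbors, as do the tightness examples in [1, 15]. Those examples concern the subsampled mechanism, whereas our lower bound excludes every procedure. To our knowledge, neither this optimality nor (2) was previously known.

The construction for Theorem 7 uses a known sampler that reports either a random record or a uniform symbol [8, 13]. Harrison and Manurangsi [10] showed that large alphabets lower the zCDP cost of randomized response, an effect that we also exploit. The last step of that lower bound is a packing argument in the style of [5].

## 2 Privacy definitions and minimax risks

Let $\Phi$ and $\varphi$ be the standard normal CDF and density, and let $\sigma(t)=(1+e^{-t})^{-1}$. Put $g_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$.

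### 2.1 Privacy guarantees

**Definition 1** ([5, 9]). A pair $(P,Q)$ is *$\rho$-zCDP* if both $D_\eta(P\|Q)$ and $D_\eta(Q\|P)$ are at most $\rho\eta$ for all $\eta>1$, where $D_\eta$ is the Rényi divergence. It is *$\mu$-GDP* if, in either direction, every test of size $p$ has power at most $g_\mu(p)$. A mechanism has either property if its output distributions have it on every pair of neighbors.

We use the following standard facts [5, 9, 14].

- Both guarantees survive post-processing, and $\mu$-GDP implies $(\mu^2/2)$-zCDP.
- The divergence $D_\eta$ is nondecreasing in $\eta$. Also, $e^{(\eta-1)D_\eta}$ is jointly convex, so mixing $\rho$-zCDP pairs with common weights preserves $\rho$-zCDP.
- A $\rho$-zCDP mechanism is $k^2\rho$-zCDP for datasets differing in at most $k$ records.
- A mechanism is $\mu$-GDP if and only if $Q(A)-e^\varepsilon P(A)\le\sup_p\{g_\mu(p)-e^\varepsilon p\}$ for all neighboring output laws $P,Q$, events $A$ and $\varepsilon\ge0$. At $\varepsilon=0$ the right side is $2\Phi(\mu/2)-1$.

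If an event has probabilities $p$ and $q$ under a $\rho$-zCDP pair, Hölder's inequality and optimization over $\eta$ give

$$q\le(e^{\rho\eta}p)^{1-1/\eta}\quad(\eta>1),\qquad q\le e^{-(\sqrt{\log(1/p)}-\sqrt\rho)^2}\quad(p\le e^{-\rho}).\tag{3}$$

**Proposition 2** ([7, Proposition 5, Theorems 6 and 7]). *For $\rho>0$, let $t_\rho>0$ solve $t\tanh(t/2)=\rho$, and put $\mu_{\mathrm{zCDP}}(\rho)=2\Phi^{-1}(\sigma(t_\rho))$. Then $\rho$-zCDP implies $\mu_{\mathrm{zCDP}}(\rho)$-GDP. The randomized response pair $\mathrm{Bern}(\sigma(\pm t_\rho))$ is $\rho$-zCDP. The ratio $\mu_{\mathrm{zCDP}}(\rho)/\sqrt{2\rho}$ lies in $[\sqrt{\pi/2},2]$ and tends to $\sqrt{\pi/2}$ as $\rho\downarrow0$.*

### 2.2 Estimation problems

A *problem* consists of a family $\mathcal P$ of distributions on a record space, a set of actions, and a loss $L(P,a)\ge0$. Define

$$R_n^{\mathrm{zCDP}}(\rho)=\inf_M\sup_{P\in\mathcal P}\mathbb E_{X\sim P^n}L(P,M(X)),$$

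where $M$ ranges over mechanisms that are $\rho$-zCDP on all datasets of size $n$. Define $R_n^{\mathrm{GDP}}(\mu)$ in the same way.

This includes the losses $\ell(d(\widehat\theta,\theta(P)))$ used in [7]. Conversely, all our examples can be written in that form. They are finite, have $L\le1$, and give each $P$ an action of zero loss. On the disjoint union of $\mathcal P$ and the actions, set $d(P,a)=2+L(P,a)$ and put all other distinct points at distance $3$. Take $\theta(P)=P$ and $\ell(t)=(t-2)_+$. Reporting $P$ is never better than reporting its zero-loss action, so the risks are unchanged.

## 3 Sharp sample cost and its properties

### 3.1 The sharp sample-size conversion

Define

$$\kappa(\rho,\mu)=\sup\left\{\frac{q-p}{g_\mu(p)-p}:\ 0<p<q<1,\ (\mathrm{Bern}(p),\mathrm{Bern}(q))\text{ is }\rho\text{-zCDP}\right\}.\tag{4}$$

This is the largest ratio between the advantages over random guessing that the two guarantees permit at a common test size. Randomized response gives

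$$\kappa(\rho,\mu)\ge\kappa_0(\rho,\mu):=\frac{\tanh(t_\rho/2)}{2\Phi(\mu/2)-1}=\frac{2\Phi(\mu_{\mathrm{zCDP}}(\rho)/2)-1}{2\Phi(\mu/2)-1}.\tag{5}$$

**Theorem 3** (Sharp sample-size conversion). *Let $\rho>0$, $0<\mu\le\mu_{\mathrm{zCDP}}(\rho)$ and $n,N\ge1$. The following are equivalent.*

1. *$N\ge\kappa(\rho,\mu)n$.*
2. *$N\ge n$, and every $\rho$-zCDP mechanism on $n$ records becomes $\mu$-GDP when its input is drawn uniformly without replacement from $N$ records.*
3. *$R_N^{\mathrm{GDP}}(\mu)\le R_n^{\mathrm{zCDP}}(\rho)$ for every problem.*

*Proof sketch.* Subsampling multiplies the relevant advantage by $n/N$. For the converse, we test for a type of record so rare that it almost never appears twice. To first order, any test then gains power only through single occurrences, each of which is limited by the privacy constraint (Appendix A). ∎

**Theorem 4** (Threshold and limiting scales). *For $\rho,\mu>0$, the factor $\kappa(\rho,\mu)$ is finite if and only if $\mu\ge\sqrt{2\rho}$. Moreover,*

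$$\lim_{\rho\downarrow0}\kappa(\rho)=\sqrt{\frac\pi2},\qquad\lim_{\rho\to\infty}\frac{\log\rho}{\sqrt\rho}\,\kappa(\rho)=\frac{4\sqrt\pi}{e}.$$

*Proof sketch.* Proposition 2 controls (4) away from $p=0$. As $p\to0$, the second bound in (3) is asymptotically attained, and it is asymptotic to $g_{\sqrt{2\rho}}(p)$ (Appendix B). ∎

**Corollary 5** (Sample complexity). *Fix $\rho>0$, a problem and a target risk. Let $n_{\mathrm{zCDP}}$ and $n_{\mathrm{GDP}}$ be the least sample sizes whose minimax risks meet the target under $\rho$-zCDP and $\sqrt{2\rho}$-GDP. Then*

$$n_{\mathrm{zCDP}}\le n_{\mathrm{GDP}}\le\lceil\kappa(\rho)\,n_{\mathrm{zCDP}}\rceil,$$

*and no smaller factor works for all problems and targets.*

*Proof.* The inequalities follow from (2), which Theorems 3 and 4 establish. For sharpness, take $N=\lceil\kappa(\rho)n\rceil-1$, a problem violating statement 3, and the target $R_n^{\mathrm{zCDP}}(\rho)$. Risks are nonincreasing in the sample size, so $n_{\mathrm{zCDP}}\le n$ and $n_{\mathrm{GDP}}\ge\lceil\kappa(\rho)n\rceil$. Let $n\to\infty$. ∎

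### 3.2 Separations with large gaps in risk

The example behind Theorem 3 may separate the risks only slightly. The next two results give large separations.

**Theorem 6** (Vanishing versus constant risk). *Fix $0<\rho\le3$. There is a sequence of problems with 0–1 loss such that $R_n^{\mathrm{zCDP}}(\rho)\to0$ and, for all fixed $\mu,C>0$,*

$$\liminf_{n\to\infty}R_{\lfloor Cn\rfloor}^{\mathrm{GDP}}(\mu)\ge1-\frac{C}{\kappa_0(\rho,\mu)}.$$

*Proof sketch.* Each record reveals one coordinate of a long sign vector. Coordinatewise randomized response gains correlation $\tanh(t_\rho/2)$ per record, while GDP allows at most $2\Phi(\mu/2)-1$ (Appendix C). ∎

Take $C=1$. For $\rho\le3$, the parameter $\mu_{\mathrm{zCDP}}(\rho)$ in (1) then cannot be lowered even if the risk may grow by a constant factor. Also, $\kappa_0(\rho,\sqrt{2\rho})\to\sqrt{\pi/2}$ as $\rho\downarrow0$. The small-budget constant in Theorem 4 is therefore needed merely to preserve vanishing risk.

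**Theorem 7** (Separation below the threshold). *Fix $\rho>0$. There is a sequence of problems with 0–1 loss such that $R_n^{\mathrm{zCDP}}(\rho)\to0$ and the following holds. For all fixed $0<\mu<\sqrt{2\rho}$ and $0<\rho'<\rho$,*

$$R_N^{\mathrm{GDP}}(\mu)\to1\quad\text{and}\quad R_N^{\mathrm{zCDP}}(\rho')\to1\qquad\text{whenever}\qquad N\le\frac{n\,e^{2\sqrt{\rho\log n}}}{(\log n)^{19}}.$$

*Proof sketch.* The task is to name $r\approx\log^2n$ items and a key known only to records of those items. The key is so long that releasing it from $r$ records takes nearly the whole budget $\rho$. A smaller budget therefore requires items that were sampled repeatedly. We plant forbidden items so that almost every repeated item is forbidden (Appendix D). ∎

Apply Theorem 7 with budget $\mu_{\mathrm{zCDP}}(\rho)^2/2>\rho$, and then apply (2) with that budget. The resulting problems need $O(n)$ records under $\mu_{\mathrm{zCDP}}(\rho)$-GDP, but more than $n(\log n)^k$ under $\rho$-zCDP, for every fixed $k$ and large $n$. Thus the left side of (1) can understate the zCDP sample complexity by an unbounded factor, whereas (2) determines it up to $\kappa(\rho)$.

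### 3.3 Bounded-range and logistic mechanisms

A mechanism is *$\varepsilon$-bounded range* (BR) if, on each pair of neighbors, its log-likelihood ratio lies in an interval of length $\varepsilon$. It is *$\varepsilon$-logistic DP* if tests of size $p$ have power at most $h_\varepsilon(p)=e^\varepsilon p/(1-p+e^\varepsilon p)$. The first property implies the second, and both convert sharply to GDP with parameter $\mu_{\mathrm{BR}}(\varepsilon)=2\Phi^{-1}(\sigma(\varepsilon/2))$ [7].

**Corollary 8.** *Let $\varepsilon>0$ and $0<\mu\le\mu_{\mathrm{BR}}(\varepsilon)$. The equivalences of Theorem 3 hold with $\rho$-zCDP replaced by either $\varepsilon$-BR or $\varepsilon$-logistic DP, and with $\kappa$ replaced by*

$$\kappa_{\mathrm{BR}}(\varepsilon,\mu)=\sup_{0<p<1}\frac{h_\varepsilon(p)-p}{g_\mu(p)-p}<\infty.$$

The proof is in Appendix A.

## 4 Discussion

The parameter $\mu_{\mathrm{zCDP}}(\rho)$ is the smallest GDP budget that replaces $\rho$-zCDP in every problem with no extra data. The parameter $\sqrt{2\rho}$ is the smallest that does so with a constant factor more data. Between them, subsampling is exactly optimal.

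These are worst-case statements, and a particular problem may need less data. We have no closed form for $\kappa$. Theorem 6 requires $\rho\le3$, and at $\mu=\sqrt{2\rho}$ we have matched its constant to $\kappa(\rho)$ only as $\rho\downarrow0$. Finding the exact cost of preserving vanishing risk at this calibration is a natural next question. Theorem 7 is a lower bound only, and its problems have very large records.

## Appendix A. Proof of the sharp sample-size conversion

**Proof of Theorem 3.**

*Statement 1 implies 2.* By (5), $\kappa\ge1$, so $s:=n/N\le1/\kappa\le1$. Let $x,x'$ differ in position $j$, let $Q,P$ be the respective subsampled output laws, and fix an event $A$. Let $a_1,a_1'$ be its probabilities under $x,x'$ given that $j$ is drawn. Let $a_0$ be its common probability given that $j$ is not drawn. If $N=n$, set $a_0=a_1'$.

Replacing $j$ by a uniformly chosen undrawn index turns a uniform ordered sample containing $j$ into a uniform ordered sample avoiding $j$. This changes one record. By convexity and post-processing, $\mathrm{Bern}(a_1)$ therefore forms a $\rho$-zCDP pair with $\mathrm{Bern}(a_0)$. Using the same indices under $x$ and $x'$ shows the same for $\mathrm{Bern}(a_1')$.

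Put $p=\min\{a_0,a_1'\}$. Then $s(a_1-p)\le g_\mu(p)-p$. This is immediate if $a_1\le p$. Otherwise finiteness of the divergences forces $0<p<a_1<1$, and (4) applies. Hence, for $\varepsilon\ge0$,

$$\begin{aligned}Q(A)-e^\varepsilon P(A)&=sa_1-(e^\varepsilon-1)(1-s)a_0-e^\varepsilon sa_1'\\&\le s(a_1-p)-(e^\varepsilon-1)p\le g_\mu(p)-e^\varepsilon p.\end{aligned}$$

This proves $\mu$-GDP.

*Statement 2 implies 3.* The subsample of an i.i.d. sample is i.i.d., so subsampling preserves the risk of every estimator.

*Statement 3 implies 1.* Suppose $N<\kappa n$, where $\kappa$ may be infinite. Choose a pair in (4) with

$$n(q-p)>N(g_\mu(p)-p).\tag{6}$$

Consider testing $\mathrm{Bern}(0)$ against $\mathrm{Bern}(\lambda)$. Let $M$ reject with probability $p$ if all $n$ records are zero, and with probability $q$ otherwise. Then $M$ is $\rho$-zCDP, has size $p$, and has power

$$a=p+(1-(1-\lambda)^n)(q-p)=p+n\lambda(q-p)+O(\lambda^2).$$

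Assign loss $1-a$ to a type I error and loss $p$ to a type II error. The risk of $M$ is $p(1-a)$ under both hypotheses.

Now take any $\mu$-GDP test on $N$ records, and let $\alpha$ be its rejection probability on the zero dataset. On each dataset with a single one, it rejects with probability at most $g_\mu(\alpha)$. Its power is thus at most

$$F(\alpha)=(1-\lambda)^N\alpha+N\lambda(1-\lambda)^{N-1}g_\mu(\alpha)+\Pr\{\mathrm{Bin}(N,\lambda)\ge2\}.$$

The function $F$ is continuous and increasing, and $F(p)=p+N\lambda(g_\mu(p)-p)+O(\lambda^2)$. By (6), we can fix $\lambda>0$ with $F(p)<a$.

The worst-case risk of the test is at least $\max\{(1-a)\alpha,\ p(1-F(\alpha))\}$. The first term exceeds $p(1-a)$ when $\alpha>p$, and the second does when $\alpha\le p$. The minimum over $\alpha\in[0,1]$ is attained, so

$$R_N^{\mathrm{GDP}}(\mu)>p(1-a)\ge R_n^{\mathrm{zCDP}}(\rho).\qquad∎$$

**Proof of Corollary 8.** Taking $p=\sigma(-\varepsilon/2)$ gives $\kappa_{\mathrm{BR}}\ge1$. Concavity of $h_\varepsilon$ shows that logistic DP is preserved by mixtures with common weights. The sufficiency proof above therefore gives $a_1\le h_\varepsilon(p)$ and applies to logistic DP, hence also to BR. The necessity proof applies to both classes because $(\mathrm{Bern}(p),\mathrm{Bern}(h_\varepsilon(p)))$ is $\varepsilon$-BR.

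For finiteness, note that $h_\varepsilon(p)-p\le(e^\varepsilon-1)p(1-p)$. The function $(g_\mu(p)-p)/(p(1-p))$ is positive and continuous on $(0,1)$, with limits $\infty$ at zero and $1$ at one. It is thus bounded away from zero. ∎

## Appendix B. Proof of the threshold and limiting scales

### B.1 Bernoulli pairs with rare successes

We first show that the second bound in (3) is nearly attained.

**Lemma 9.** *Fix $c\in(0,1)$ and $\rho_0>0$. There is $B_0$ such that, for all $B\ge B_0$ and $\rho\ge\rho_0$, the probabilities $p=e^{-(B+\sqrt\rho)^2}$ and $q=ce^{-B^2}$ satisfy $p<q$ and define a $\rho$-zCDP Bernoulli pair.*

*Proof.* Write $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$. For large $B$, we have $p<q$ and $D_\eta(P\|Q)\le-\log(1-q)\le\rho_0$. In the other direction,

$$e^{(\eta-1)D_\eta(Q\|P)}\le1+q^\eta p^{1-\eta}=1+c^\eta e^{\rho\eta(\eta-1)-(B-(\eta-1)\sqrt\rho)^2}.$$

Let $b=-\log(1-c)$ and $\eta_1=1+b/\rho$. For $\eta\ge\eta_1$, we have $1\le(1-c)e^{\rho\eta(\eta-1)}$, so the right side is at most $e^{\rho\eta(\eta-1)}$. For $\eta\le\eta_1$, monotonicity and $\log(1+y)\le y$ give

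$$D_\eta(Q\|P)\le D_{\eta_1}(Q\|P)\le(\rho/b)\,e^{-B^2+2bB/\sqrt{\rho_0}+b},$$

which is at most $\rho$ for large $B$. ∎

### B.2 Bounds at the Gaussian calibration

Let $\mu=\sqrt{2\rho}$ and $\bar\mu=\mu_{\mathrm{zCDP}}(\rho)\in[\mu,2\mu]$. Consider a pair in (4), write $p=\Phi(-z)$, and let $J$ be its ratio. Proposition 2 gives $q\le g_{\bar\mu}(p)$, so

$$J\le\frac{\int_0^{\bar\mu}e^{zs-s^2/2}\,ds}{\int_0^\mu e^{zs-s^2/2}\,ds}\le\frac{\bar\mu}{\mu}\,e^{\mu z_+}.\tag{7}$$

The last step substitutes $s\mapsto\bar\mu s/\mu$ in the numerator.

For $z\ge\mu$ we use the hazard rate $H(v)=\varphi(v)/\Phi(-v)$. It is increasing, and $v\le H(v)\le v+1$ for $v\ge0$ by the standard Mills ratio bounds (see [2] for the upper one). Put

$$u=z-\mu,\qquad\Lambda=\log(\sqrt{2\pi}H(z))>0,\qquad\omega(z)=\frac{\log(\sqrt{2\pi}(z+1))}{z}.$$

Then $2\log(1/p)=z^2+2\Lambda$ and $\sqrt{z^2+2\Lambda}-z\le\Lambda/z\le\omega(z)$. The function $\omega$ is decreasing.

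The second bound in (3) reads $q\le q_*:=p\,e^{\mu\sqrt{z^2+2\Lambda}-\mu^2/2}$. Since $p=\varphi(z)/H(z)$ and $g_\mu(p)=\varphi(u)/H(u)$,

$$\frac{q_*}{g_\mu(p)}=\frac{H(u)}{H(z)}\,e^{\mu(\sqrt{z^2+2\Lambda}-z)}\le\min\left\{e^{\mu\omega(z)},\ \sqrt{2\pi}H(u)e^{-u\Lambda/z}\right\}.\tag{8}$$

Also $p/g_\mu(p)=\exp(-\int_u^zH)\le e^{-\mu(z-\mu/2)}$. Therefore

$$J=1+\frac{q/g_\mu(p)-1}{1-p/g_\mu(p)}\le1+\frac{(q_*/g_\mu(p)-1)_+}{1-e^{-\mu(z-\mu/2)}}.\tag{9}$$

Splitting at $z=Z$, for any $Z\ge\mu$, gives the explicit bound

$$\kappa(\rho)\le\max\left\{\frac{\bar\mu}{\mu}e^{\mu Z},\ 1+\frac{e^{\mu\omega(Z)}-1}{1-e^{-\mu(Z-\mu/2)}}\right\}.\tag{10}$$

### B.3 Completing the proof of Theorem 4

*The threshold.* By (10) and monotonicity in $\mu$, the factor is finite for $\mu\ge\sqrt{2\rho}$. For $\mu<\sqrt{2\rho}$, take the pairs of Lemma 9. Applying (3) to the Gaussian pair with separation $\mu$ gives $g_\mu(p)\le e^{-(B+\sqrt\rho-\mu/\sqrt2)^2}$. Thus $q/g_\mu(p)\to\infty$ as $B\to\infty$. Since $J\ge q/g_\mu(p)$ whenever $q\ge g_\mu(p)$, the factor is infinite.

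From now on, $\mu=\sqrt{2\rho}$.

*As $\rho\downarrow0$.* Take $Z=4$ in (10). The first term tends to $\sqrt{\pi/2}$, and the second tends to $1+\omega(4)/4<1.2<\sqrt{\pi/2}$. Conversely, $t_\rho\sim\mu$, so the lower bound (5) tends to $\sqrt{\pi/2}$.

*As $\rho\to\infty$.* The claim is equivalent to $\kappa(\rho)\sim\sqrt{2\pi}\,\mu/(e\log\mu)$.

For $z\le0$, (7) gives $J\le2$. For $0\le z\le\mu$, we have $g_\mu(p)-p\ge\Phi(\mu/2)-1/2$, so $J=O(1)$. For $z\ge\mu$, the last denominator in (9) tends to one uniformly, and $\Lambda\ge\log\mu$. We bound (8) in three ranges.

- If $u\le\mu/\sqrt{\log\mu}$, it is at most $\sqrt{2\pi}(u+1)e^{-ku}$ with $k=\log\mu/(\mu+\mu/\sqrt{\log\mu})$. Since $ue^{-ku}\le1/(ek)$, this is at most $(1+o(1))\sqrt{2\pi}\,\mu/(e\log\mu)$.
- If $\mu/\sqrt{\log\mu}\le u\le\mu$, it is $O(\mu e^{-\sqrt{\log\mu}/2})=o(\mu/\log\mu)$.
- If $u\ge\mu$, it is at most $e^{\mu\omega(2\mu)}=O(\sqrt\mu)$.

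For the lower bound, take $u=\mu/\log\mu$ and fix $c\in(0,1)$. Then $B=\sqrt{\log(1/p)}-\sqrt\rho\ge u/\sqrt2\to\infty$, so Lemma 9 allows $q=cq_*$. Since $\sqrt{z^2+2\Lambda}-z=\Lambda/z+O(\Lambda^2/z^3)$, the equality in (8) gives

$$q/g_\mu(p)=(c+o(1))\sqrt{2\pi}H(u)e^{-u\Lambda/z}.$$

Here $H(u)\sim u$ and $u\Lambda/z\to1$. Use $J\ge q/g_\mu(p)$ and let $c\uparrow1$. ∎

## Appendix C. Proof of the vanishing-risk separation

**Proof of Theorem 6.** Write $t=t_\rho$ and $b=\tanh(t/2)$. Put $d=\lceil n^{3/2}\rceil$ and $s=nb-n^{7/8}$, which is positive for large $n$. For $\theta\in\{\pm1\}^d$, a record is $(I,\theta_I)$ with $I$ uniform on $[d]$. An estimate $\widehat\theta\in\{\pm1\}^d$ succeeds if $Y:=\langle\widehat\theta,\theta\rangle\ge s$.

*The zCDP estimator.* Let $\xi_i\in\{-1,0,1\}$ be the sign of the sum of the labels recorded at index $i$. Output independent signs $\widehat\theta_i$ with means $b\xi_i$.

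Replacing a record either changes at most one $\xi_i$, or changes two of them by one each. A change between $-1$ and $1$ gives the randomized response pair, which is $\rho$-zCDP. A change by one gives a pair whose log-likelihood ratio has range $t$, which is $(t^2/8)$-zCDP [6]. Two such changes cost $t^2/4$.

Since $\tanh(1.9)>0.95$ and $\rho\le3$, we have $t/2<1.9$. Concavity then gives $\tanh(t/2)\ge t/4$, so $t^2/4\le\rho$. The estimator is therefore $\rho$-zCDP.

Let $U\le n$ be the number of distinct indices observed. Then $\mathbb E(n-U)\le n^2/d\le\sqrt n$. Given the sample, $Y$ has mean $bU$ and variance at most $d=o(n^{7/4})$. Markov's and Chebyshev's inequalities give $\Pr(Y\ge s)\to1$ uniformly in $\theta$.

*The GDP lower bound.* We use an Assouad-type argument with $\theta$ uniform. Let $\psi(y)=\min\{1,y_+/s\}$. This function is $(1/s)$-Lipschitz, so any estimator on $N$ records satisfies

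$$s\Pr(Y\ge s)\le\mathbb E[Y\psi(Y)]\le\frac ds+\sum_{i=1}^d\mathbb E\left[\theta_i\widehat\theta_i\,\psi(Y-\theta_i\widehat\theta_i)\right].$$

In the $i$th term, condition on the sampled indices and on all coordinates of $\theta$ except $\theta_i$. Then $\widehat\theta_i\psi(Y-\theta_i\widehat\theta_i)$ is a fixed function of the output with values in $[-1,1]$. The term is thus at most the total variation distance between the output laws for $\theta_i=\pm1$.

If index $i$ occurs $c_i$ times, $\mu$-GDP and the triangle inequality bound this distance by $c_i(2\Phi(\mu/2)-1)$. Since $\sum_ic_i=N\le Cn$,

$$\Pr(Y\ge s)\le\frac d{s^2}+\frac{N(2\Phi(\mu/2)-1)}s\le\frac C{\kappa_0(\rho,\mu)}+o(1).\qquad∎$$

## Appendix D. Proof of the separation below the threshold

We prove Theorem 7. Throughout, $\rho$ is fixed and $n$ is large.

### D.1 The problem

Put $c_\rho=\frac14e^{-3\rho/2}(1-e^{-\rho/2})$ and

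$$r=\lceil\log^2n\rceil,\quad m=\lfloor n/r\rfloor,\quad W=c_\rho e^{2\sqrt{\rho\log m}},\quad d=\lfloor mW/r^2\rfloor,\quad h=\lfloor d/r^5\rfloor.$$

Since $\sqrt{\log m}=\sqrt{\log n}-o(1)$, every $N$ allowed in the theorem satisfies $N\le d/r^6$. Define

$$u_0=-\log r,\qquad u_{j+1}=u_j+\Delta_j,\qquad\Delta_j=\max\left\{1,\ 2\sqrt{\rho(u_j)_+}-2\sqrt{\rho\log m}\right\},$$

and set $S=\lceil e^{u_r}\rceil$.

For $j\ge(\log n)^{3/2}$, the bound $u_j\ge j-\log r$ gives $u_j/\log m\to\infty$ uniformly. Hence $\sqrt{u_{j+1}}\ge\sqrt{u_j}+\sqrt\rho-o(1)$ uniformly over these $j$. They make up all but $o(r)$ of the indices below $r$, so

$$\log S\ge(\rho-o(1))r^2.\tag{11}$$

The parameter consists of a set $F\subset[d]$ of $h$ *forbidden items* and a *key function* $K:[d]^r\to[S]$. To generate a record, draw an item $b\in[d]$, giving weight $r^3$ to each forbidden item and weight $1$ to every other item. The record contains $b$ and the table of values $K(\tau)$ for all tuples $\tau$ in which $b$ occurs. The record space allows arbitrary tables, so privacy is also required on inconsistent datasets.

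An action $(\tau,k)$ succeeds if $\tau$ contains no forbidden item and $k=K(\tau)$. Each item has probability at most $r^3/d$, and $F$ has probability at most $r^{-2}$.

### D.2 The estimator and its accuracy

Split the first $rm$ records into $r$ groups of size $m$.

1. Independently in each group $i$, with probability $r^{-2}$, choose $b_i$ uniformly from $[d]$ and appoint no voter. Otherwise appoint a uniformly chosen record of the group as a voter, and let $b_i$ be its item.
2. Put $\tau=(b_1,\dots,b_r)$. Each voter votes for the entry of its table at $\tau$.
3. Give each key in $[S]$ the weight $e^{-u_{r-c}}$, where $c$ is its number of votes. Draw $k$ proportionally to these weights and output $(\tau,k)$.

With probability at least $1-2/r$, every group appoints a voter whose item is not forbidden. In that case $K(\tau)$ has weight $r$, and the other keys have total weight $(S-1)e^{-u_r}\le1$. The risk is therefore at most $3/r$.

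### D.3 Privacy

*One additional vote.* Fix at most $r-1$ votes. Let $A$ be the resulting law of the key, and let $A'$ be its law after one more vote for a key $k$. This vote raises the weight of $k$ from $e^{-u_{j+1}}$ to $e^{-u_j}$ for some $j$. The total weight increases, and it is always at least $Se^{-u_r}\ge1$. Consequently,

$$A'(k)\le e^{-(u_j)_+},\qquad A'(k)\le e^{\Delta_j}A(k),\qquad A'\le A\text{ on all other keys}.$$

It follows that $\|A'/A\|_{L^\eta(A)}^\eta\le1+e^{(\eta-1)\Delta_j-(u_j)_+}$.

Put $E_\eta=\rho\eta+(\log m)/\eta-2\sqrt{\rho\log m}\ge0$. Since $2\sqrt{\rho u}-u/\eta\le\rho\eta$ for $u\ge0$, we have $\Delta_j-(u_j)_+/\eta\le1+E_\eta$. Hence

$$\|A'/A\|_{L^\eta(A)}\le1+e^{1+E_\eta}\le4e^{E_\eta}.\tag{12}$$

*One changed record.* Let $x,x'$ differ in one record of group $i$. By convexity, we may condition on the choices in all other groups. Let $Q,P$ be the conditional laws of $(b_i,k)$ under $x,x'$.

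Let $b$ be the item of the changed record in $x$. At the tuple with $b_i=b$, let $A$ be the law of the key when group $i$ has no voter. Let $A'$ be its law when this record votes. Then

$$Q\le P+\frac1m\,\delta_b\otimes A',\qquad P\ge\frac1{dr^2}\,\delta_b\otimes A\ge\frac1{mW}\,\delta_b\otimes A.$$

Minkowski's inequality, $W\ge1$ and (12) give

$$\|Q/P\|_{L^\eta(P)}\le1+Wm^{-1/\eta}\|A'/A\|_{L^\eta(A)}\le1+4c_\rho e^{\rho\eta}.$$

For $\eta\ge2$, the choice of $c_\rho$ makes the last expression at most $e^{\rho(\eta-3/2)}$. Thus

$$D_\eta(Q\|P)\le\rho\eta\,\frac{\eta-3/2}{\eta-1}\le\rho\eta.$$

At $\eta=2$ the middle expression equals $\rho$, so monotonicity covers $1<\eta<2$. Exchanging $x$ and $x'$ proves $\rho$-zCDP.

### D.4 The lower bound

Since $\mu$-GDP implies $(\mu^2/2)$-zCDP, it suffices to consider a $\rho'$-zCDP mechanism with $\rho'<\rho$ on $N\le d/r^6$ records. Draw $F$ and $K$ independently and uniformly. Let $c_b$ be the number of records with item $b$. We split the success event into two cases.

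*The output tuple contains an item with $c_b\ge2$.* Put $w_b=r^{3c_b}$. Because $|F|$ is fixed, the posterior probability of $F$ given the sample is proportional to $\prod_{b\in F}w_b$.

Fix $b$. If $b\notin F$ and $b'\in F$, replacing $b'$ by $b$ multiplies this weight by $w_b/w_{b'}$. The new set and $b'$ together determine $F$. Summing over all such pairs $(F,b')$ gives

$$h\Pr(b\notin F\mid\text{sample})\le\frac1{w_b}\sum_{b'}w_{b'}.$$

The output is conditionally independent of $F$ given the sample, so this bound applies to the first item of the output tuple with $c_b\ge2$. That item has $w_b\ge r^6$. Moreover, $\mathbb Ew_{b'}\le(1+r^6/d)^N\le e$ for every $b'$. The probability of success in this case is therefore at most $ed/(hr^6)=O(1/r)$.

*Every item of the output tuple has $c_b\le1$.* Condition on $F$ and the sampled items. Fix a tuple $\tau$ of this kind, and condition also on all values of $K$ except $K(\tau)$, which remains uniform. Let $x^k$ be the dataset obtained when $K(\tau)=k$. At most $r$ records contain this entry, so $x^k$ and $x^1$ differ in at most $r$ records.

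Let $p_k$ be the probability of the output $(\tau,k)$ on input $x^1$, so that $\sum_kp_k\le1$. Fix $\eta>1$ with $\rho'\eta<\rho$. By group privacy, (3), Jensen's inequality and (11), the probability of the output $(\tau,K(\tau))$ is at most

$$\frac1S\sum_{k=1}^S\left(e^{\rho'r^2\eta}p_k\right)^{1-1/\eta}\le\left(\frac{e^{\rho'r^2\eta}}S\right)^{1-1/\eta}=e^{-\Omega(r^2)}.$$

There are at most $d^r=e^{O(r\log n)}=e^{o(r^2)}$ tuples, so the probability of success in this case also tends to zero.

Both bounds are uniform over mechanisms. The Bayes risk, and hence the minimax risk, tends to one. ∎
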